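# Aggregation of weighted smoothing splines in colored noise

Claude

*Autonomous unpublished manuscript*

A function is observed at $n$ points in Gaussian noise with a known covariance matrix. Ordinary smoothing splines ignore this matrix and are ordered smoothers. Splines weighted by the inverse covariance are in general not ordered. This paper determines how closely, in unweighted quadratic risk, an estimator can approach the best weighted spline in a finite set. Let $\sigma_{\max}^2$ be the largest eigenvalue of the covariance matrix and $\varkappa^2$ its condition number. For a fixed spline order $m$ and large $n$ and $\varkappa$, the optimal remainder in the worst case over covariance matrices has order $\sigma_{\max}^2\min\{\log\log\varkappa,\log n\}$ for the equidistant design. It has order $\sigma_{\max}^2\min\{\log\varkappa,\log n\}$ for the least favorable design. Independent errors with unequal variances attain both orders. In contrast, for the equidistant design and arbitrary stationary errors, the remainder is at most $Cm\sigma_{\max}^2$, whatever the value of $\varkappa$. A single aggregate satisfies all three upper bounds.

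**Keywords:** *aggregation; weighted smoothing splines; ordered smoothers; stationary noise; oracle inequalities*

## 1 Introduction

This paper concerns the choice of the smoothing parameter when the covariance of the noise is built into the smoother. Krymova [1] studied the aggregation of ordered smoothers in colored noise, with the ordinary smoothing spline as the leading example. There the covariance enters the aggregation weights but not the splines. When the covariance is known, however, it is standard to fit the spline by generalized least squares [2, 3]. The question asked here is whether the resulting family can still be tuned at a negligible cost.

For ordered smoothers in white noise the theory is well developed. Kneip [4] bounded the excess risk of unbiased risk minimization by the square root of the oracle risk. Exponential weighting reduces this to a logarithm [5], and [1] carries that bound over to colored noise. Bellec and Yang [6] showed that $Q$-aggregation [7, 8] leaves only a constant multiple of the noise variance.

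Another line of work dispenses with ordering [8–11]. Its remainders grow with the number of candidates, or with a divergence from a prior on them. The same is true of recent results on convex aggregation [12]. Such bounds deteriorate when the grid of smoothing parameters is refined. To my knowledge, no optimal remainder has been available for weighted splines under unweighted loss.

The goal is to find the worst-case order of this remainder. It turns out to be unbounded in the condition number of the noise, already for independent errors. For stationary errors on an equidistant design it is bounded by a multiple of $\sigma_{\max}^2$.

## 2 Problem Statement

Consider the model
$$Y=\theta+\xi,\qquad \theta\in\mathbb R^n,\quad \xi\sim\mathcal N(0,\Sigma),$$
where $\Sigma$ is known and positive definite. Its extreme eigenvalues are $\sigma_{\min}^2$ and $\sigma_{\max}^2$, and $\varkappa=\sigma_{\max}/\sigma_{\min}$. The risk of an estimator is $R(\tilde\theta,\theta)=\mathsf E_\theta\|\tilde\theta-\theta\|^2$. Here $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. The Frobenius norm is $\|\cdot\|_F$.

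**Definition 1.** *The weighted smoothers associated with a symmetric matrix $\Lambda\succeq0$ are*
$$\hat\theta^\alpha=\arg\min_v\left\{(Y-v)^\intercal\Sigma^{-1}(Y-v)+\alpha v^\intercal\Lambda v\right\}=A_\alpha Y,\qquad A_\alpha=(I+\alpha\Sigma\Lambda)^{-1}.$$

For a finite set $\mathcal A\subset(0,\infty)$, the oracle risk is
$$r^{\mathcal A}(\theta)=\min_{\alpha\in\mathcal A}R(\hat\theta^\alpha,\theta).$$
The problem is to construct an estimator whose risk exceeds $r^{\mathcal A}(\theta)$ by as little as possible, uniformly in $\theta$ and $\mathcal A$. Throughout, $C,c$ are positive absolute constants and $C_m,c_m$ depend only on $m$. Their values may change from line to line.

## 3 A Motivating Example

Let $\theta_i=f(x_i)$ with $0<x_1<\dots<x_n<1$ and $n>m$. The weighted smoothing spline of order $m$ minimizes
$$\sum_{i,k}(\Sigma^{-1})_{ik}\,[Y_i-g(x_i)]\,[Y_k-g(x_k)]+\alpha\int_0^1[g^{(m)}]^2. \tag{1}$$
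Its fitted values are those of Definition 1 with
$$v^\intercal\Lambda v=\min\left\{\int_0^1[g^{(m)}]^2:\ g(x_i)=v_i,\ i=1,\dots,n\right\}. \tag{2}$$
The design is called *equidistant* if $x_i=(i-1/2)/n$.

The ordinary spline has matrix $(I+\alpha\Lambda)^{-1}$, which is diagonal in the Demmler–Reinsch basis and monotone in $\alpha$. The matrix $A_\alpha$ is not even symmetric unless $\Sigma$ and $\Lambda$ commute. Whitening restores the order, but it changes the loss. Applying [6] to the whitened data therefore gives only the bound $\varkappa^2r^{\mathcal A}(\theta)+C\sigma_{\max}^2$.

The obstacle can be described informally. Take a long stretch of noisy observations, flanked by short groups of increasingly precise ones. For small $\alpha$, the fit on the stretch follows the nearest group. As $\alpha$ grows, that group loses its influence and the next one takes over. With several such stretches, the fit can visit all vertices of a cube in any prescribed order.

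## 4 Aggregation of Weighted Smoothers

The estimator used below is the $Q$-aggregate of [6, 11], with the trace term adapted to $\Sigma$. It is $\bar\theta=\sum_{\alpha\in\mathcal A}w^\alpha\hat\theta^\alpha$, where the probability vector $w$ minimizes
$$\frac12\Big\|Y-\sum_\alpha w^\alpha\hat\theta^\alpha\Big\|^2+\sum_\alpha w^\alpha\Big\{\frac12\|Y-\hat\theta^\alpha\|^2+2\operatorname{tr}(A_\alpha\Sigma)\Big\}. \tag{3}$$

Two known results serve for comparison.

**Theorem 1** (Bellec and Yang [6]). *If $\Sigma=\sigma^2I$, then $R(\bar\theta,\theta)\le r^{\mathcal A}(\theta)+C\sigma^2$.*

**Theorem 2** (Bellec [11]). *If $\Sigma=\sigma^2I$ and the $A_\alpha$ are replaced by arbitrary matrices of norm at most one, then $R(\bar\theta,\theta)\le r^{\mathcal A}(\theta)+C\sigma^2\log(e|\mathcal A|)$.*

The first new result allows any covariance matrix and does not involve $|\mathcal A|$.

**Theorem 3.** *For every $\Lambda\succeq0$, uniformly in $\theta\in\mathbb R^n$,*
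$$R(\bar\theta,\theta)\le r^{\mathcal A}(\theta)+C\sigma_{\max}^2\log\big(e\min\{\varkappa,n\}\big).$$
*For the spline penalty (2) with the equidistant design, one also has*
$$R(\bar\theta,\theta)\le r^{\mathcal A}(\theta)+C_m\sigma_{\max}^2\log\log(e^e\varkappa).$$

The second result removes $\varkappa$ when $\Sigma\Lambda$ is close in rank to a symmetric nonnegative matrix. Put
$$\nu=\min\big\{\operatorname{rank}(\Sigma\Lambda-K):\ K=K^\intercal\succeq0\big\}.$$

**Theorem 4.** *For every $\Lambda\succeq0$, uniformly in $\theta\in\mathbb R^n$,*
$$R(\bar\theta,\theta)\le r^{\mathcal A}(\theta)+C(1+\nu)\sigma_{\max}^2.$$

**Corollary 1.** *Consider the spline penalty (2) with the equidistant design. If $\xi_1,\dots,\xi_n$ is a segment of a stationary Gaussian sequence, then $\nu\le2m$. Hence, uniformly in $\theta\in\mathbb R^n$,*
$$R(\bar\theta,\theta)\le r^{\mathcal A}(\theta)+Cm\sigma_{\max}^2.$$

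No regularity of the spectral measure is required, and it need not have a density. Stationarity refers here to the index of the design point, whereas in [1] it refers to the index of the Demmler–Reinsch coefficient.

## 5 Lower Bounds

The next theorem shows that no estimator can improve the orders in Theorem 3.

**Theorem 5.** *There is a constant $C_m$ such that, for all integers $N\ge1$ and $n\ge2^{C_mN}$, the following holds for the splines (1).*

*(a) For the equidistant design, there exist a diagonal $\Sigma$ with $\sigma_{\max}=1$ and $\log\varkappa\le2^{C_mN}$, a finite set $\mathcal A$, and a finite set $\Theta\subset\mathbb R^n$ such that*
$$\max_{\theta\in\Theta}r^{\mathcal A}(\theta)\le\frac1{30},\qquad \inf_{\tilde\theta}\max_{\theta\in\Theta}R(\tilde\theta,\theta)\ge\frac N{15}. \tag{4}$$
*The infimum is over all estimators.*

*(b) There is a design for which the same holds with $\varkappa\le2^{C_mN}$.*

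The oracle risk in (4) is bounded. Therefore no inequality $R\le C_1r^{\mathcal A}+C_2\sigma_{\max}^2$ can hold for all $n$ and $\Sigma$, however large $C_1$ and $C_2$ are.

For a design $x$, define the minimax remainder
$$\Delta(x,\Sigma)=\sup_{\mathcal A}\inf_{\tilde\theta}\sup_\theta\big\{R(\tilde\theta,\theta)-r^{\mathcal A}(\theta)\big\}.$$

**Corollary 2.** *Let $n,\varkappa_0\ge C_m$, and let $\Sigma$ range over the matrices with $\sigma_{\max}=1$ and $\varkappa\le\varkappa_0$. Then, up to factors depending only on $m$,*
$$\sup_\Sigma\Delta(x,\Sigma)\asymp\min\{\log\log\varkappa_0,\log n\}\quad\text{for equidistant }x,$$
$$\sup_{x,\Sigma}\Delta(x,\Sigma)\asymp\min\{\log\varkappa_0,\log n\}.$$
*Both relations remain true if $\Sigma$ is required to be diagonal.*

This follows from Theorem 3 and from Theorem 5 with the largest admissible $N$.

## 6 Proofs

The upper bounds start from a deterministic inequality of [11], which reduces the problem to the maximum of a process indexed by $\log\alpha$. This maximum is controlled by the logarithm of the length of a curve, an idea going back to Rice's formula (see [13]). For Theorem 3, the length is estimated by analytic continuation. For Theorem 4, the weighted fit is shown to differ from an ordered one by a vector in a moving subspace of small dimension. The lower bounds embed into the spline path a hypercube of the kind used for deterministic candidates in [14].

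### 6.1 Three lemmas

Fix $\theta$ and an oracle parameter $\alpha_*$. After rescaling $Y$, $\Lambda$ and $\mathcal A$, one may assume that $\sigma_{\max}=1$ and $\alpha_*=1$. Write $T=\Sigma^{1/2}$ and $\xi=T\varepsilon$, where $\varepsilon$ is standard Gaussian. Put $A(u)=A_{e^u}$, $y_u=[A(u)-A(0)]Y$, and
$$X(u)=2\xi^\intercal y_u-2\operatorname{tr}\{[A(u)-A(0)]\Sigma\}-\tfrac12\|y_u\|^2.$$

**Lemma 1** (cf. [11] and [6, Lemma 5.1]). *One has $R(\bar\theta,\theta)-r^{\mathcal A}(\theta)\le\mathsf E\max_{e^u\in\mathcal A}X(u)$.*

*Proof.* Criterion (3) equals $\frac12\|\sum w^\alpha\hat\theta^\alpha\|^2$ plus an affine function of $w$. Its value at the vertex $\alpha_*$ thus exceeds its minimum by at least $\frac12\|\hat\theta^{\alpha_*}-\bar\theta\|^2$. Apply the identity
$$\sum w^\alpha\|\hat\theta^\alpha-v\|^2=\|\bar\theta-v\|^2+\sum w^\alpha\|\hat\theta^\alpha-\bar\theta\|^2$$
with $v=Y$ and with $v=\hat\theta^{\alpha_*}$. This gives
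$$\|Y-\bar\theta\|^2+\sum w^\alpha\big\{2\operatorname{tr}(A_\alpha\Sigma)+\tfrac12\|\hat\theta^\alpha-\hat\theta^{\alpha_*}\|^2\big\}\le\|Y-\hat\theta^{\alpha_*}\|^2+2\operatorname{tr}(A_{\alpha_*}\Sigma).$$
Substituting $Y=\theta+\xi$, one obtains $\|\bar\theta-\theta\|^2-\|\hat\theta^{\alpha_*}-\theta\|^2\le\sum w^\alpha X(\log\alpha)$. ∎

Below, a dot denotes the derivative in $u$, and $\|Z\|_2=(\mathsf EZ^2)^{1/2}$.

**Lemma 2.** *Let $Z(u)=\varepsilon^\intercal Q(u)\varepsilon+l(u)^\intercal\varepsilon+z(u)$ have continuously differentiable coefficients on $[a,b]$, with $Q$ symmetric and $\|Q\|\le7$. Suppose that, for a continuous function $d\ge0$ and numbers $q,\mathcal L\ge1$,*
$$\mathsf EZ\le-\tfrac12d^2+12q,\qquad \operatorname{Var}Z\le200(d^2+q),$$
$$\int_{\{d\le\rho\}}\|\dot Z\|_2\,du\le\mathcal L\rho^4\quad\text{for all }\rho\ge1.$$
*Then, with $\beta=1/1600$,*
$$\mathsf E\sup_{[a,b]}e^{\beta Z}\le C\mathcal L\exp\Big(q-\frac\beta8\min_{[a,b]}d^2\Big).$$

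*Proof.* Diagonalizing $Q$ shows that $\log\mathsf Ee^{s(Z-\mathsf EZ)}\le s^2\operatorname{Var}Z$ for $0<s\le1/28$. Hence $\mathsf Ee^{2\beta Z}\le e^{q-\beta d^2/2}$. Since
$$\sup e^{\beta Z}\le e^{\beta Z(a)}+\beta\int_a^b|\dot Z|e^{\beta Z}\,du,$$
the Cauchy–Schwarz inequality yields
$$\mathsf E\sup e^{\beta Z}\le e^q\Big[e^{-\beta d(a)^2/4}+\beta\int_a^b\|\dot Z\|_2\,e^{-\beta d^2/4}\,du\Big].$$
Extract the factor $e^{-\beta\min d^2/8}$ and sum over the sets $\{\rho-1\le d<\rho\}$, $\rho=1,2,\dots$ ∎

To check these assumptions, the following consequence of the Gaussian fourth moment bound will be used. For jointly Gaussian vectors $V,V'$, not necessarily centered,
$$\|V^\intercal V'\|_2\le\sqrt3\,\big(\mathsf E\|V\|^2\,\mathsf E\|V'\|^2\big)^{1/2}. \tag{5}$$

Given a symmetric $K\succeq0$ with eigenvalues $\mu_i$, put
$$H(u)=(I+e^uK)^{-1},\qquad D(u)=H(u)-H(0).$$
The eigenvalues of $H(u)$ are $h_i(u)=1/(1+e^{u-\tau_i})$, where $\tau_i=-\log\mu_i\in(-\infty,\infty]$.

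**Lemma 3.** *Let $U>0$, and let $t_i$ be the point of $[0,U]$ nearest to $\tau_i$. If $|\operatorname{Im}z|\le1$ and $-1\le\operatorname{Re}z\le U+1$, then*
$$|h_i'(z)|\le\frac C{U\wedge1}\,e^{-|\operatorname{Re}z-t_i|}\,[h_i(0)-h_i(U)].$$
*If $U\ge1$ and $\tau_i\in[0,U]$, then $h_i(0)-h_i(U)\ge1/(4e)$.*

*Proof.* The case $\tau_i=\infty$ is trivial. In the stated region, $|h_i'(z)|\le e^{-|\operatorname{Re}z-\tau_i|}$ and
$$|\operatorname{Re}z-\tau_i|\ge|\operatorname{Re}z-t_i|+|t_i-\tau_i|-2.$$
For real $u$, one has $-h_i'(u)\ge\frac14e^{-|u-\tau_i|}$. Integrate this over a subinterval of $[0,U]$ that contains $t_i$ and has length $U\wedge1$. The result is $h_i(0)-h_i(U)\ge(U\wedge1)e^{-|t_i-\tau_i|}/(4e)$, and both claims follow. ∎

The reflection $(u,\tau_i)\mapsto(-u,-\tau_i)$ turns $h_i$ into $1-h_i$, so Lemma 3 has a mirror image on the negative half-line. The next two proofs are written for $u\in[0,u_0]$, where $u_0\ge1$ bounds $|\log\alpha|$ on $\mathcal A$. The interval $[-u_0,0]$ is treated in the same way.

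### 6.2 Proof of Theorem 3

Take $K=T\Lambda T$, so that $A(u)=TH(u)T^{-1}$. Put $\eta=T^{-1}\theta$ and define the $n\times(n+1)$ matrix
$$F(u)=TD(u)\,[\eta\ \ I],\qquad d(u)=\|F(u)\|_F.$$
Then
$$X=2\varepsilon^\intercal T^2D(\eta+\varepsilon)-2\operatorname{tr}(T^2D)-\tfrac12\|TD(\eta+\varepsilon)\|^2.$$

Its mean is $-d^2/2$. Its linear coefficient has norm at most $3\|TD\eta\|$. Its quadratic part has spectral norm at most $5/2$ and Frobenius norm at most $\frac52\|TD\|_F$. Thus $\operatorname{Var}X\le13d^2$. Differentiating and using (5) gives $\|\dot X\|_2\le C(1+d)\|\dot F\|_F$.

By Lemmas 1 and 2 and Jensen's inequality, the remainder is at most $C(1+\log\mathcal L)$ for any $\mathcal L\ge1$ such that
$$\operatorname{len}(\rho):=\int_{\{d\le\rho\}}\|\dot F\|_F\,du\le\mathcal L\rho^3\quad\text{for all }\rho\ge1. \tag{6}$$

*Bound in terms of $n$.* Suppose that a smooth curve lies in a $k$-dimensional subspace, and that each linear functional of it is constant or takes every value at most $k$ times. Then its length inside the centered ball of radius $\rho$ is at most $2k^2\rho$. Indeed, each orthonormal coordinate has variation at most $2k\rho$ there.

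The curve $F$ is a linear combination of $n$ fixed matrices with coefficients $h_i(u)-h_i(0)$. Its linear functionals are rational in $e^u$ of degree at most $n$. Hence (6) holds with $\mathcal L=2n^2$.

*Bound in terms of $\varkappa$.* Let $U$ be the largest point of $[0,u_0]$ with $d(U)\le\rho$. In the eigenbasis of $K$,
$$\sum_i(1+\eta_i^2)[h_i(0)-h_i(U)]^2=\|T^{-1}F(U)\|_F^2\le\varkappa^2\rho^2. \tag{7}$$
Let $\mathcal T=\{t_1,\dots,t_n\}$. In the region of Lemma 3,
$$\|F'(z)\|_F\le\frac{C\varkappa\rho}{U\wedge1}\,e^{-\operatorname{dist}(\operatorname{Re}z,\mathcal T)}. \tag{8}$$

Cut $[0,U]$ into $\lceil U\rceil$ equal intervals. Their length $\ell$ lies between $(U\wedge1)/2$ and $U\wedge1$. On the disc of radius $\ell$ about the midpoint of any one of them, $\|F'\|_F\le C\varkappa\rho/\ell$. By Cauchy's estimates, the Taylor polynomial $\tilde F$ of some degree $k\le C\log(e\varkappa)$ satisfies
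$$\|F'-\tilde F'\|_F\le\rho/\ell,\qquad \|F-\tilde F\|_F\le\rho$$
on that interval. The observation on curves applies to $\tilde F$. So each interval contributes at most
$$\rho+4(k+1)^2\rho\le C\rho\log^2(e\varkappa)$$
to $\operatorname{len}(\rho)$. This settles the case $U\le1$.

For $U>1$, let $J$ be the number of intervals that meet $\mathcal T$. At most $CJ\log(e\varkappa)$ intervals come within distance $\log\varkappa$ of $\mathcal T$. By (8), all the others together contribute at most $CJ\rho$. Therefore
$$\operatorname{len}(\rho)\le CJ\rho\log^3(e\varkappa). \tag{9}$$
By (7) and Lemma 3, the number $p$ of indices with $\tau_i\in[0,U]$ is at most $C\varkappa^2\rho^2$. Since $J\le2(p+2)$, (6) holds with $\mathcal L=C\varkappa^2\log^3(e\varkappa)$. This proves the first inequality of the theorem.

*The equidistant design.* The increasingly ordered eigenvalues of the matrix (2) satisfy
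$$\lambda_1=\dots=\lambda_m=0,\qquad c_mk^{2m}\le n\lambda_k\le C_mk^{2m}\quad(m<k\le n). \tag{10}$$
Estimates of this type are classical (see [15]), and a short proof is given below.

The ordered eigenvalues of $K$ are, up to a common factor, between $\varkappa^{-2}\lambda_k$ and $\lambda_k$. The $p$ numbers $\tau_i\in[0,U]$ have consecutive indices. By (10), the ratio of any two of the corresponding $\mu_i$ is at most $C_m\varkappa^2p^{2m}$. Hence $J\le C_m\log(e\varkappa\rho)$. Now (9) gives (6) with $\mathcal L=C_m\log^4(e\varkappa)$, which proves the second inequality.

It remains to verify (10). For the upper bound, take $k$ disjoint intervals of length $j/n$ with $j=\lfloor n/k\rfloor$, each containing $j$ design points. On each, place a rescaled copy of a fixed smooth bump equal to one on the middle half. The values of a combination with coefficient vector $z$ form a vector $v$ with
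$$\|v\|^2\ge j\|z\|^2/4,\qquad v^\intercal\Lambda v\le C_m(n/j)^{2m-1}\|z\|^2.$$
The min–max principle gives the upper bound.

For the lower bound, split the design into $j=\lfloor(k-1)/m\rfloor$ consecutive groups. Each group can be taken to have at most $2n/j$ points and diameter at most $1/j$. Require $v$ to be orthogonal, on each group, to the polynomials of degree less than $m$. These are at most $k-1$ constraints. Taylor's formula on each group gives $\|v\|^2\le2nj^{-2m}v^\intercal\Lambda v$, and $j\ge k/(4m)$. ∎

### 6.3 Proof of Theorem 4

Now let $K$ attain the minimum in the definition of $\nu$, and let $\mathcal V$ be the range of $\Sigma\Lambda-K$.

*Reduction to a moving subspace.* The resolvent identity gives
$$A(u)-H(u)=-e^uH(u)(\Sigma\Lambda-K)A(u),$$
$$D(u)=(1-e^u)H(u)KH(0),\qquad H(0)=H(u)(I+e^uK)H(0).$$
Define the deterministic subspace
$$\mathcal E=\operatorname{span}\{KH(0)\theta\}+H(0)\mathcal V+KH(0)\mathcal V.$$
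Its dimension is at most $q=2\nu+1$. It contains $\mathcal V=(I+K)H(0)\mathcal V$. The three identities show that
$$y_u-D(u)\xi\in H(u)\mathcal E\quad\text{for every }u. \tag{11}$$

Moreover, $A(u)\Sigma=(\Sigma^{-1}+e^u\Lambda)^{-1}$ has norm at most one. Thus $[A(u)-H(u)]\Sigma$ has rank at most $\nu$ and norm at most two, and
$$\big|\operatorname{tr}\{[A(u)-A(0)-D(u)]\Sigma\}\big|\le4\nu. \tag{12}$$

*Blocks.* Let $s_i$ be the diagonal entries of $\Sigma$ in an orthonormal eigenbasis of $K$. Put
$$d(u)^2=\|D(u)T\|_F^2=\sum_is_i[h_i(u)-h_i(0)]^2.$$
This function is nondecreasing for $u\ge0$. Set $a_0=0$ and $a_1=1$. For $k\ge1$, let $a_{k+1}$ be the smallest finite $t>a_k$ with $\sum_{a_k<\tau_i\le t}s_i\ge1$. When there is no such $t$, end the sequence with any point beyond both $a_k$ and $u_0$. By Lemma 3,
$$d(a_k)^2\ge c(k-1)\quad\text{for every block }[a_k,a_{k+1}]. \tag{13}$$

Fix a block $[a,b]=[a_k,a_{k+1}]$. If $k\ge1$, let $P_-,P_0,P_+$ be the spectral projectors of $K$ corresponding to $\tau_i\le a$, $a<\tau_i<b$ and $\tau_i\ge b$. If $k=0$, put $P_-=I$ and $P_0=P_+=0$. In both cases $\operatorname{tr}(P_0\Sigma)\le1$.

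Let $\Pi_\pm(u)$ be the orthogonal projector onto $H(u)P_\pm\mathcal E$. Put
$$\Pi=\Pi_-+P_0+\Pi_+,\qquad \bar D=(I-P_0)D,\qquad G=\Pi(2I-\bar D).$$
The three summands of $\Pi$ have orthogonal ranges. By (11), $(I-\Pi)y_u=(I-\Pi)\bar D\xi$. Maximizing over the unknown component $\Pi y_u$ gives
$$2\xi^\intercal y_u-\tfrac12\|y_u\|^2\le2\xi^\intercal\bar D\xi-\tfrac12\|\bar D\xi\|^2+\tfrac12\|G\xi\|^2.$$
Together with (12), this shows that $X\le Z+8\nu+2$ on the block, where
$$Z=2\big[\xi^\intercal\bar D\xi-\operatorname{tr}(\bar D\Sigma)\big]-\tfrac12\|\bar D\xi\|^2+\tfrac12\|G\xi\|^2.$$

*Moments of $Z$.* Since $P_0\bar D=0$ and $\Pi_-+\Pi_+$ has rank at most $2q$,
$$\|GT\|_F^2\le4+18q\le22q,\qquad d^2-1\le\|\bar DT\|_F^2\le d^2.$$
Hence $\mathsf EZ\le-d^2/2+12q$. As a quadratic form in $\varepsilon$, $Z$ has a matrix of spectral norm at most $7$ and Frobenius norm at most $\frac52d+\frac32\sqrt{22q}$. So the moment conditions of Lemma 2 hold.

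*The derivative of $Z$.* From $\dot H=-(I-H)H$ one obtains
$$\dot\Pi_\pm=(I-\Pi_\pm)H\Pi_\pm+\Pi_\pm H(I-\Pi_\pm).$$
Thus $\dot\Pi$ has rank at most $4q$, and
$$\|\dot\Pi\|\le\|HP_-\|+\|(I-H)P_+\|.$$
For $k\ge1$ the right-hand side is at most $e^{-(u-a)}+e^{-(b-u)}$, and for $k=0$ it is at most one. In either case $\int_a^b\|\dot\Pi\|\,du\le2$.

Put $v(u)=\|(I-P_0)\dot HT\|_F$. Differentiating $Z$ and applying (5) gives
$$\|\dot Z\|_2\le C(d+\sqrt q)\,v+Cq\|\dot\Pi\|.$$
The set $\{u\in[a,b]:d(u)\le\rho\}$, if nonempty, is an interval $[a,U]$. For $k\ge1$, each index outside $P_0$ has $t_i\le a$ or $t_i=U$. Lemma 3 then gives $v(u)\le C\rho e^{-\min\{u-a,U-u\}}$ on $[a,U]$. For $k=0$ it gives $v(u)\le C\rho/U$. In both cases $\int_a^Uv\,du\le C\rho$, so Lemma 2 applies with $\mathcal L=Cq$.

Summing over the blocks and using (13), one finds
$$\mathsf E\sup_{[0,u_0]}e^{\beta X}\le Cqe^{Cq}\sum_{k\ge0}e^{-ck}\le e^{Cq}.$$
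Jensen's inequality and Lemma 1 complete the proof. ∎

### 6.4 Proof of Corollary 1

One may assume $n>2m$. Let $B$ be the centered cardinal B-spline of degree $2m-1$, supported on $[-m,m]$, and put $b_k=B(k)$. For a finite sequence $z$, write $\hat z(\omega)=\sum_kz_ke^{-ik\omega}$. The standard facts needed are [16]
$$\hat b(\omega)=\sum_{l\in\mathbb Z}\Big(\frac{\sin(\omega/2)}{\omega/2+\pi l}\Big)^{2m}>0,$$
$$(-1)^mB^{(2m)}=\sum_{|k|\le m}c_k\delta_k,\qquad \hat c(\omega)=(2-2\cos\omega)^m.$$

For $z$ supported on $\{m+1,\dots,n-m\}$, set $g(x)=\sum_jz_jB(n(x-x_j))$. This function is supported on $[x_1,x_n]$, and its vector of values at the design points is the convolution $v=b*z$. Integration by parts gives
$$\int_0^1g^{(m)}\tilde g^{(m)}=n^{2m-1}\sum_{i=1}^n(c*z)_i\,\tilde g(x_i)$$
for every $\tilde g$ with square integrable $m$th derivative. Hence $g$ attains the minimum in (2), and $\Lambda v=n^{2m-1}c*z$.

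Let $\mu$ be the spectral measure of the noise, so that $\Sigma_{jk}=\int e^{i(j-k)\omega}\mu(d\omega)$. Define
$$K_{jk}=n^{2m-1}\int e^{i(j-k)\omega}\,\frac{\hat c(\omega)}{\hat b(\omega)}\,\mu(d\omega).$$
This matrix is real, symmetric and nonnegative definite. Both $b*z$ and $c*z$ are supported on $\{1,\dots,n\}$, so
$$(\Sigma\Lambda v)_j=n^{2m-1}\int e^{ij\omega}\,\hat c\,\hat z\,d\mu=(Kv)_j.$$
The map $z\mapsto v$ is injective. Thus $\Sigma\Lambda-K$ vanishes on a subspace of dimension $n-2m$. ∎

### 6.5 Proof of Theorem 5

Put $M=2^N$ and $a=\sqrt{N/n}$. Enumerate $\{-1,1\}^N$ as $(\zeta_{j,1},\dots,\zeta_{j,N})$, $j=1,\dots,M$.

Both constructions use $N$ disjoint sets of indices, called *cores*. Each core has between $n/(2N)$ and $2n/N$ elements, all with noise variance one. The set $\Theta$ consists of vectors $\theta^1,\dots,\theta^M$ that coincide outside the cores, with $\theta^j$ equal to $a\zeta_{j,b}$ on core $b$.

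These properties imply the second inequality in (4). Under the uniform prior on $j$, the signs are independent. Core $b$ reduces to one observation $\mathcal N(\zeta_{j,b}\sqrt t,1)$ with $t\in[1/2,2]$. The posterior variance of the sign is at least twice the posterior probability of a testing error. So the Bayes risk on each core is at least
$$2t\,\Phi(-\sqrt t)\ge\Phi(-\sqrt2)>1/15.$$
It remains to arrange that $R(\hat\theta^{\alpha_j},\theta^j)\le1/30$ for suitable $\alpha_1,\dots,\alpha_M$.

**(a) The equidistant design.** Put $\delta=1/(10^4N^2M)$, and assume $n\delta\ge4m$. Split $[0,1]$ into $N$ equal cells and let
$$\psi(x)=\delta^{-1}\operatorname{dist}\big(x,\{0,1/N,\dots,1\}\big).$$
A point has *level* $l\in\{1,\dots,M\}$ if $M-l\le\psi(x)<M-l+1$, and level $0$ if $\psi(x)\ge M$. Core $b$ consists of the design points of level $0$ in cell $b$. The errors are independent, with variance $\gamma^l$ at level $l$. The number $\gamma\in(0,1)$ is chosen below.

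Fix a smooth $\chi$ with values in $[0,1]$, equal to one on $[-1/4,1/4]$ and supported in $(-1/2,1/2)$. For $x$ in cell $b$, define
$$g_j(x)=a\,\phi_b\big(\min\{\psi(x),M-j+1\}\big),\qquad \phi_b(t)=\sum_{l=1}^M\zeta_{l,b}\,\chi(t-M+l-1).$$
The function $g_j$ is smooth and vanishes near the ends of the cells. It equals $g_1$ at levels $l\ge j$ and $a\zeta_{j,b}$ at levels $l<j$. Also $|g_j^{(2m)}|\le C_ma\delta^{-2m}$, and this derivative vanishes outside $S_j=\{\psi\le M-j+3/4\}$.

Put $\theta_i^j=g_j(x_i)$ on the cores and $\theta_i^j=g_1(x_i)$ elsewhere. Then $\theta^j_i=g_j(x_i)$ except at levels $1,\dots,j-1$. At most $4NM\delta n$ design points lie outside the cores, so
$$\sum_i[\theta_i^j-g_j(x_i)]^2\le16N^2M\delta=0.0016. \tag{14}$$

Take $\alpha_j=n\gamma^{1/2-j}$. After division by $\alpha_j$, the quadratic part of (1) becomes
$$|g|_j^2=\frac1n\sum_i\omega_ig(x_i)^2+\int_0^1[g^{(m)}]^2.$$
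Here $\omega_i\ge\gamma^{-1/2}$ at levels $l\ge j$, and $\omega_i\le\gamma^{1/2}$ at levels $l<j$.

For every $g$,
$$\sup|g|+\int_0^1|g'|\le C_m\delta^{-m}|g|_j. \tag{15}$$
To see this, note that $[0,\delta)$ has level $M$. Split it into $2m$ equal parts and keep every second part. Each retained part has at least $n\delta/(4m)$ design points, so at one of them $g^2\le(4m/\delta)|g|_j^2$. The Taylor remainder of $g$ of order $m$ at zero has supremum and variation at most $|g|_j$. Lagrange interpolation at the $m$ selected points bounds the coefficients of the Taylor polynomial by $C_m\delta^{1/2-m}|g|_j$. This proves (15).

*Variance.* Let $W=(\Sigma^{-1}+\alpha_j\Lambda)^{-1}$. The covariance matrix of $\hat\theta^{\alpha_j}$ is $W\Sigma^{-1}W\preceq W$. Since $W_{ii}=\sup_gg(x_i)^2/(\alpha_j|g|_j^2)$, inequality (15) gives
$$\operatorname{tr}W\le C_m\delta^{-2m}\gamma^{1/2}. \tag{16}$$

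*Bias.* Let $\hat g$ minimize (1) for the noiseless data $\theta^j$, and put $e=g_j-\hat g$. The normal equations and integration by parts yield
$$|e|_j^2=\frac1n\sum_i\omega_i[g_j(x_i)-\theta_i^j]\,e(x_i)+(-1)^m\int_{S_j}g_j^{(2m)}e.$$
The first term is at most $2a\gamma^{1/4}|e|_j$. The design point nearest to any point of $S_j$ has level at least $j$. Hence, by (15),
$$\int_{S_j}|e|\le\frac1n\sum_{\text{level}\,\ge j}|e(x_i)|+\frac1n\int_0^1|e'|\le\Big(\gamma^{1/4}+\frac{C_m\delta^{-m}}n\Big)|e|_j.$$
It follows that $|e|_j\le C_ma\delta^{-3m}(\gamma^{1/4}+1/n)$. One more application of (15) gives
$$\sum_ie(x_i)^2\le C_mN\delta^{-8m}\big(\gamma^{1/2}+n^{-2}\big). \tag{17}$$

Combining (14), (16) and (17), one obtains
$$R(\hat\theta^{\alpha_j},\theta^j)\le0.0032+C_mN\delta^{-8m}\big(\gamma^{1/2}+n^{-2}\big).$$
This is below $1/30$ if $\gamma=M^{-k_m}$ and $n\ge M^{k_m}$, with $k_m$ large enough. Finally, $\log\varkappa\le\frac12k_mM\log M\le2^{C_mN}$.

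**(b) A least favorable design.** Put $\delta=1/(10^4N^2M^3)$ and $k=\lfloor\delta n\rfloor$, and assume $n\delta\ge4m$. Split the indices into three kinds of sets:

- $m$ singletons;
- groups $B_{l,b}$ of $k$ elements each, for $l\le M$ and $b\le N$;
- $N$ cores $B_b$ of nearly equal size.

The errors are independent, with variance $\gamma=1/[100(2/\delta+m)]$ outside the cores. Thus $\varkappa\le2^{C_mN}$. Let every $\theta^j$ vanish on the singletons and equal
$$a\,[\,l\,\zeta_{l,b}-(l-1)\zeta_{l-1,b}\,]\quad\text{on }B_{l,b},$$
where $\zeta_{0,b}=0$.

Let $\mathcal P_j$ be the linear estimator that averages the data, with weights inverse to the variances, over each of the following sets: the unions $B_b\cup B_{1,b}\cup\dots\cup B_{j,b}$, the groups $B_{l,b}$ with $l>j$, and the singletons. By telescoping, the weighted mean of $\theta^j$ over the $b$th union is exactly $a\zeta_{j,b}$. So the squared bias of $\mathcal P_j$ at $\theta^j$ is at most $NMk(2Ma)^2\le0.0004$. Its variance is at most $(n/k+m)\gamma\le0.01$. Its risk is therefore below $1/30$.

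It remains to realize all the $\mathcal P_j$ approximately on one spline path. Allow ties among the design points for the moment. Two facts are needed, both valid when at least $m$ points are distinct.

1. For fixed $\alpha$, the smoothing matrix is continuous in the design. Indeed, the normal equations of (1) are invertible on the Sobolev space of order $m$, and point evaluation depends on the point continuously in the dual norm.
2. For a fixed design, the smoothing matrix tends, as $\alpha\to0$, to weighted averaging over tied points. Indeed, arbitrary values at distinct points can be interpolated.

Begin with a design in which, for each $b$, the core $B_b$ and all groups $B_{l,b}$ lie at one point $z_b$. The points $z_b$ and the singletons are distinct. The limiting matrix is then $\mathcal P_M$. Hence there are $\alpha_M$ and an open neighborhood $\mathcal U_M$ of this design on which $R(\hat\theta^{\alpha_M},\theta^M)<1/30$.

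Move each group $B_{M,b}$ to a new point, staying inside $\mathcal U_M$. The limiting matrix becomes $\mathcal P_{M-1}$. This gives $\alpha_{M-1}$ and a neighborhood $\mathcal U_{M-1}\subset\mathcal U_M$ with the analogous property. Continuing, one obtains nonempty open sets $\mathcal U_1\subset\dots\subset\mathcal U_M$. Any design with distinct points in $\mathcal U_1$, relabeled in increasing order, satisfies (4). ∎

## 7 Concluding Remarks

The proof of Theorem 4 also applies to the ordinary splines $(I+\alpha\Lambda)^{-1}$, with $K=\Lambda$ and $\nu=0$. It gives the remainder $C\sigma_{\max}^2$ for every design and every $\Sigma$, which is the expected colored-noise form of Theorem 1. The growth found in Corollary 2 is therefore caused by weighting the spline. For the equidistant design this growth is very slow, and stationarity removes it altogether.

The lower bounds concern worst-case variance profiles, and the constants have not been optimized in $m$. The covariance matrix is assumed known throughout. Whether exponential weighting attains the same remainders for weighted splines is not settled here.
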